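# The Pipetting Cost of Deterministic Gap Closing

Claude

*Autonomous unpublished manuscript*

## Abstract

Beigel, Alon, Apaydin, Fortnow and Kasif modeled gap closing by multiplex PCR as the problem of learning a hidden matching on $n$ primers. We determine how much pipetting a deterministic procedure for this problem needs, where one pipetting merges two reusable pools. For every fixed number $r$ of rounds the answer is $n^{1+1/e_r}$ up to polylogarithmic factors, with $e_1=1$, $e_2=4$, and $e_r=3(2^{r-1}-1)$ for $r\ge3$. The first few values are
$$n^2,\quad n^{5/4},\quad n^{10/9},\quad n^{22/21},\quad n^{46/45}.$$
Reaching $n\log^{O(1)}n$ pipettings deterministically takes $\Theta(\log\log n)$ rounds, although a randomized procedure needs only one. The lower bounds hold even for perfect matchings. We assume error-free tests and pools of unrestricted size, and our designs come from the probabilistic method.

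## 1. Introduction

Shotgun assembly leaves a genome in contigs whose order and orientation are unknown. To recover them, one designs a primer for each contig end and looks for the pairs of primers that face each other across a gap. Multiplex PCR tests many primers at once: a tube reacts if it holds at least one such pair.

The experiment consumes tubes, time and pipetting. Tettelin et al. [13] saved pipetting by first mixing primers into pools and then filling each tube from two pools. Beigel et al. [5] discussed all three resources and analyzed the first two. Their randomized algorithm makes $O(n\log n)$ expected tests in a constant number of rounds. Its main step tests pairs of ready-made pools, so it also makes only $O(n\log n)$ expected pipettings. They asked whether that step can be made deterministic, and suggested block designs.

Later work counted tests. Alon et al. [3] showed that one round takes $\Theta(n^2)$ tests deterministically and $\Theta(n\log n)$ with randomness. They also gave deterministic $r$-round algorithms with $n^{1+1/(2(r-1))}\log^{O(1)}n$ tests. General hidden graphs are studied in [1, 4]. A count of tests, however, can hide most of the labor. The lines of a projective plane on $n$ primers fill only $n$ tubes, but filling them takes about $n^{3/2}$ pipettings.

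In this paper we find the trade-off between rounds and pipettings for deterministic algorithms. The lower bound shows that no derandomization of the algorithm in [5], by block designs or otherwise, can keep both its constant number of rounds and its pipetting cost. The upper bound has a smaller exponent than that of [3] for every $r\ge2$, even though it pays for preparing the tubes as well as testing them.

The trade-off resembles Valiant's for finding a maximum by parallel comparisons [14], where the exponent is $1+1/(2^r-1)$. Our recursion on groups of roughly squaring size follows his. One reason the exponents differ is that a matching has few edges inside any small set. This lets us build cheaply a family of pools in which no matching can spoil more than a small fraction of the pools through any one primer.

The cost of preparing a fixed family of pools is its OR-circuit complexity [11]. Here the family is not fixed and may depend on earlier answers. A related charge for constructing queries has been studied for matroids [6]. We know of no earlier trade-off between rounds and pipettings for hidden matchings.

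Throughout, $\log$ has base 2, $n$ is even and sufficiently large, and $\ell=112\lceil10\log n\rceil$. All implied constants are absolute.

## 2. Learning a Matching by Pipetting

There are $n$ chemicals. Certain disjoint pairs of them, the *matches*, are hidden. A *pool* is a set of chemicals that has been prepared. Single chemicals are available from the start. A *pipetting* prepares the union of two available pools, both of which remain available. This agrees within a factor of two with the count of liquid transfers in [5].

A *test* of a pool is positive if the pool contains a match. In each *round* an algorithm prepares and tests some pools, and then sees all the answers. It must eventually output all matches. Computation is free. The number of useful tests is at most the number of pipettings.

Let $P_r(n)$ be the least worst-case number of pipettings of a deterministic $r$-round algorithm.

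**Theorem 1.** *Let $e_1=1$, $e_2=4$ and $e_r=3(2^{r-1}-1)$ for $r\ge3$. For all $r\ge1$,*
$$\Omega\big(n^{1+1/e_r}/\sqrt{\log n}\big)\ \le\ P_r(n)\ \le\ n^{1+1/e_r}(\log n)^{O(r)}.$$
*The lower bound holds even if the matching is known to be perfect.*

**Theorem 2.** *A deterministic algorithm can learn the matching with $n\log^{O(1)}n$ pipettings in $O(\log\log n)$ rounds. For each fixed $C$, every deterministic algorithm with at most $n\log^Cn$ pipettings needs $(1-o(1))\log\log n$ rounds, even for perfect matchings.*

For comparison, a small variation on the randomized algorithms of [3, 5] uses one round and $O(n\log n)$ pipettings. Say that a pair is *cleared* if it lies in a pool that tested negative. Distribute the chemicals at random among $q=\lceil4\sqrt n\rceil$ pools, and test every pool and every union of two pools. If $uv$ is not a match, the expected number of matches in the union of the pools of $u$ and $v$ is at most $(n/2)(2/q)^2+4/q\le1/2$. So $\ell$ parallel repetitions clear all non-matches with probability at least $1-n^22^{-\ell}$.

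## 3. Parallel Matching-Finding Algorithm

A set is *matchless* if it contains no match. Two matchless sets *react* if their union contains a match. A *coloring* assigns positive integers to chemicals so that every color class is matchless. Its *sum* is the total of the colors of all its chemicals. We spend $r-1$ rounds finding a coloring with small sum, and the last round reading off the matching.

We use two simple facts.

- If a known graph with $v$ vertices and $e$ edges contains all the matches among its vertices, greedy coloring has sum at most $v+e$.
- Colorings of $t$ disjoint sets can be *interleaved*, by renaming color $i$ of the $p$th set $t(i-1)+p$. This multiplies the total sum by at most $t$.

Each random design below is shown to work for all matchings simultaneously with positive probability. We fix one such outcome, so the algorithms are deterministic.

### 3.1. From Matchless Subsets to the Matching

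**Lemma 1 (Finish).** *Given a coloring of all the chemicals with sum $\sigma$, one round and $O(\ell\sigma)$ pipettings determine the matching.*

**Proof:** We use the bipartite procedure of [5]. Number the members of each class from 1. For each bit position, prepare the pool of members whose number has a 1 there. Test each chemical $v$ together with each such pool of each class of lower color. The answers for a class spell the number of the partner of $v$ in that class, or zero if there is none. ∎

### 3.2. Partitioning into Matchless Subsets in One Round

The next lemma is the key to the exponents. It produces about $q^3$ pools of about $q$ chemicals each, at polylogarithmic cost per pool. Pools share their restrictions to dyadic intervals, as in fast discrete Radon transforms [7].

**Lemma 2 (Curves).** *Let $q$ be a prime with $32\ell^2\le q\le n$, and let $S$ be the largest power of two with $16\ell^2S\le q$. On $Sq$ chemicals, $\ell q^3$ pipettings suffice to prepare all possible values of a random pool $\Gamma$ such that:*

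1. *$\Pr[u\in\Gamma]=1/q$ and $\Pr[u,v\in\Gamma]\le1/q^2$ for all distinct $u,v$.*
2. *For every matching and every $u$, $\Pr[\Gamma\text{ contains a match}\mid u\in\Gamma]\le1/16$.*

**Proof:** Write $S=2^H$ and $A=16\ell^2$, and identify the chemicals with $\{0,\dots,S-1\}\times\mathbb F_q$. Let $a=(a_0,\dots,a_H)$ range over $\{1,\dots,A\}\times\{0,1\}^H$.

For each dyadic interval $I$ of length $2^h\ge2$ and each prefix $(a_0,\dots,a_h)$, choose an independent uniform offset $\psi(I,a_0,\dots,a_h)\in\mathbb F_q$. Let $\psi_a(x)$ be the sum of these offsets over the intervals whose right half contains $x$. With the offsets fixed, let $\Gamma$ be the *curve*
$$\{(x,\ bx+d+\psi_a(x)) : 0\le x<S\}$$
for uniform $a$ and uniform $b,d\in\mathbb F_q$. Property 1 holds for each fixed $a$.

On a dyadic interval of length $2^h$, the offsets of larger intervals only add a constant. So curves have at most $q^2A2^h$ restrictions to it, each the union of two restrictions to its halves. The total cost is at most $HSAq^2\le\ell q^3$.

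Take three points $(x_i,y_i)$ with distinct $x_i$. Let $I$, of length $2^h$, be the smallest dyadic interval containing the $x_i$. For each $a$, at most one $(b,d)$ puts all three points on the curve. One exists exactly when
$$\sum_ic_i\,(y_i-\psi_a(x_i))=0,\qquad (c_1,c_2,c_3)=(x_2-x_3,\ x_3-x_1,\ x_1-x_2).$$
The $c_i$ are nonzero and sum to zero, so the condition depends only on the prefix $(a_0,\dots,a_h)$. The right half of $I$ contains one or two of the $x_i$, so $\psi(I,a_0,\dots,a_h)$ has a nonzero coefficient.

Given the offsets of the other intervals, the $A2^h\le q$ prefixes therefore satisfy the condition independently, each with probability $1/q$. The probability that at least $\ell$ do is at most $1/\ell!$. Fix offsets for which this happens for none of the at most $q^6$ triples.

Now condition on $u\in\Gamma$. A match that forms with $u$ a triple of height $h$ lies in $\Gamma$ with probability at most $\ell/(A2^hq)$. All such matches lie among the $2^hq$ points over one interval, so there are at most $2^hq/2$ of them. No curve contains two points with the same first coordinate. Including the match at $u$, the probability in property 2 is at most $H\ell/(2A)+1/q\le1/16$. ∎

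**Lemma 3 (Partition).** *A set $X$ of $m$ chemicals can be colored with sum $O(\ell m)$ in one round with $O(\ell^5m^{4/3})$ pipettings.*

**Proof:** If $m<(32\ell^2)^3$, test all pairs. Otherwise take a prime $q\in[m^{1/3},2m^{1/3}]$. Divide $X$ into $O(\ell^2q)$ *sheets* of $Sq$ chemicals, padding the last with imaginary unmatched chemicals, and prepare all curves on each sheet.

For each pair of sheets, equal or not, the design has $\ell q^2$ independent tests $\Gamma\cup\Gamma'$. Here $\Gamma$ and $\Gamma'$ are independent random curves on the two sheets. The cost is $O(\ell^5q^4)$.

*Few pairs remain uncleared.* Call a graph on $X$ *spread* if every vertex has at most $q$ neighbors in each sheet. Fix a matching and a spread graph of $h\le q^2$ non-matches between two sheets. Orient its edges from the first sheet to the second, arbitrarily if the sheets are equal. Let $Y$ count its edges in $\Gamma\times\Gamma'$. By Lemma 2,
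$$\mathbb EY=h/q^2,\qquad \mathbb EY^2\le(h/q^2)(3+h/q^2)\le4h/q^2.$$

Given that a particular edge is counted, each curve contains a match with probability at most $1/16$. A match joins the two curves with probability at most $Sq/q^2+2/q\le1/8$. So the test is then negative with probability at least $1/2$.

Apply the Cauchy–Schwarz inequality to $Y$ times the indicator of a negative test. It shows that one test clears some edge with probability at least $h/(16q^2)$. The tests for this pair of sheets thus clear no edge with probability at most $e^{-\ell h/16}$.

We take two union bounds. For $h=q^2$, there are at most $n^{3q^2+2}$ choices of the two sheets, the matching inside their union, and the graph. For spread graphs with $m$ edges in all and at most $q^2$ per pair of sheets, there are at most $n^{3m}$ choices of the matching and the graph. Each of the latter stays uncleared with probability at most $e^{-\ell m/16}$.

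Hence we can fix a design such that, for every matching, every spread graph of uncleared non-matches has fewer than $q^2$ edges per pair of sheets and fewer than $m$ in all.

Take a maximal such graph. Say that $u$ is *blocked* toward a sheet if it has $q$ neighbors there in this graph. Then:

- At most $2m/q$ pairs (chemical, sheet) are blocked.
- Apart from at most $3m/2$ *exceptional* pairs, namely the graph's edges and the matches, every uncleared pair has an end that is blocked toward the sheet of the other end.
- In each sheet at most $2q$ chemicals are blocked toward that sheet. So any $j$ chemicals of one sheet span at most $\min(j^2/2,q^2)+j/2+2qj\le4qj$ uncleared pairs.

*Large matchless sets exist.* We claim that any $w$ chemicals of $X$ include at least $w^2/(320m)$ whose pairs are all cleared.

If $w\ge4m/q$, discard the blocked chemicals. At least $w/2$ remain, and Turán's theorem gives a set of size at least $w^2/(16m)$.

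Otherwise keep each sheet with probability $p=qw/(4m)$. In a kept sheet, keep each of the given chemicals with probability $p'=1/(20q)$. The expected number kept is $\mu=pp'w$. Delete those blocked toward another kept sheet, one end of each exceptional pair between different sheets, and one end of each uncleared pair inside a sheet. The expected losses are at most
$$p^2p'\,\frac{2m}q=\frac\mu2,\qquad (pp')^2\,\frac{3m}2\le\frac\mu{20},\qquad pp'^2\cdot4qw=\frac\mu5.$$
At least $\mu/4=w^2/(320m)$ remain on average, which proves the claim.

Use the claim repeatedly to form the color classes. If $w_i$ chemicals remain after $i$ classes and $w_{i+1}>0$, then $1/w_{i+1}\ge1/w_i+1/(320m)$. Thus $w_i\le320m/(i+1)$, and the sum of the coloring is $\sum_iw_i=O(m\log m)$. ∎

### 3.3. Enlarging the Matchless Subsets

In later rounds we treat known matchless pools, called *blocks*, as units. Blocks may overlap. We first learn roughly which blocks react, and then translate this back to chemicals.

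**Lemma 4 (Screen).** *Suppose we have $c\le n^2$ blocks, of which at most $E$ pairs react. Let $k\ge1$ be an integer with $k^2\le E$. In one round we can find at most $400E/k$ bad blocks and a list of at most $200E$ pairs that includes every reacting pair of the other blocks. This takes $O(\ell E^2/k^2)$ tests and $O(\ell ck+\ell E^2/k^2)$ pipettings.*

**Proof:** Use $\ell k^2$ *plates*, each with $\lceil4E/k^2\rceil$ *wells*. There are between $4\ell E$ and $5\ell E$ wells in all. Independently for each block and plate, with probability $1/k$ add the block to a random well of the plate. Test every well and every union of two wells on the same plate.

By Chernoff's bound, with high probability every block is on at most $2\ell k$ plates and every two blocks share at most $2\ell$ plates. This gives the cost.

Fix a set $Z$ of at most half the wells, and a graph $J$ on the blocks with $h=200E$ edges and maximum degree at most $k$. Suppose a fraction $x$ of the wells of some plate lie outside $Z$. The blocks in those wells form a random set of density $x/k$, which spans $\mu=hx^2/k^2$ edges of $J$ on average.

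Janson's inequality [10, Theorem 2.14] bounds the probability that it spans none by $\exp(-\mu^2/(2\bar\Delta))$. Here $\bar\Delta$ is the expected number of ordered pairs of spanned edges that intersect or coincide. The degree bound gives $\bar\Delta\le3\mu$, so the probability is at most $e^{-\mu/6}$.

The average of $x^2$ over the plates is at least $1/4$. So no plate spans an edge outside $Z$ with probability at most $e^{-h\ell/24}$. There are at most $2^{5\ell E}c^{2h}$ choices of $Z$ and $J$. We can therefore fix a design in which, for every choice, some edge of $J$ has both ends on one plate and outside $Z$.

For each reacting pair and each plate it shares, put the well of one of its two blocks into $Z$. Then $|Z|\le2\ell E$, and every test that avoids $Z$ is negative. So the pairs of blocks that share no negative test contain no graph $J$ as above.

List a maximal subgraph of these pairs with maximum degree at most $k$. It has fewer than $200E$ edges. Declare its vertices of degree $k$ bad. Maximality gives the conclusion. ∎

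Call a family of sets *$(\tau,z)$-separating* if, for each subfamily $Z$ with $|Z|\le z$, at most $2|Z|$ elements lie in $\tau$ or more members of $Z$. Repeated sets count as different members. This is a form of the list-decoding property used in two-stage group testing [8, 9], and the following construction is standard.

**Lemma 5 (Groups).** *Let $|X|\le\min(n,Qg)$ and $Q\le10n$. There are $6\ell$ partitions of $X$, each into at most $2Q$ groups of size at most $g$, such that any $z\le\ell Q/8$ groups cover at most $z$ elements $\ell$ or more times. If $Q\ge36\ell^2$ and $|X|\le Q^3$, we may also require that no two elements share more than 14 groups.*

**Proof:** Take $6\ell$ independent random maps from $X$ to $Q$ cells. A fixed set of $z$ cells covers a given element at least $\ell$ times with probability at most $(z/Q)^\ell/\ell!\le2^{-\ell}$. So the first property fails with probability at most $\sum_z(6\ell Q)^z(n2^{-\ell})^{z+1}=o(1)$. The second fails with probability at most $Q^6(6\ell/Q)^{14}\le1/Q$.

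Finally, cut each cell into as few groups of size at most $g$ as possible. This preserves both properties. ∎

**Lemma 6 (Decode).** *Suppose a family of blocks is $(\tau,z)$-separating and covers each chemical of a set $Y$ at least $2\tau$ times. Suppose we know at most $b$ bad blocks and a list of at most $h$ pairs that includes all reacting pairs of the other blocks, where $b+2h/z\le z$. Then, without further tests, we can find a set $Y_0$ of size at most $2b+8h/z$ and a graph with at most $8h$ edges that contains every match in $Y\setminus Y_0$.*

**Proof:** Also declare bad the at most $2h/z$ blocks that occur in more than $z$ listed pairs. Put into $Y_0$ the chemicals that lie in at least $\tau$ bad blocks. There are at most $2b+4h/z$ of them. Every other chemical of $Y$ lies in at least $\tau$ good blocks.

For a good block $A$, let $N(A)$ be the set of chemicals that lie in at least $\tau$ of the blocks listed with $A$. Separation gives $\sum_A|N(A)|\le4h$. Let $Z(v)$ be the family of good blocks $A$ with $v\in N(A)$.

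Add to $Y_0$ the at most $4h/z$ chemicals with $|Z(v)|>z$. Join each remaining $v$ to every chemical that lies in at least $\tau$ members of $Z(v)$. By separation again, this makes at most $8h$ edges.

If $uv$ is a match in $Y\setminus Y_0$, every good block containing $u$ is listed with every good block containing $v$. So all good blocks containing $u$ belong to $Z(v)$, and $uv$ is an edge. ∎

### 3.4. Putting the Pieces Together

Fix an integer $K\ge\ell^8$ and let $m_j=K^{3(2^j-1)}$, so that $m_j=K^3m_{j-1}^2$. Figure 1 describes a procedure for sets of at most $m_j$ chemicals. It may set a few of them aside uncolored.

> If $j=1$, apply Lemma 3. Otherwise put $m=m_j$, $g=m_{j-1}$ and $Q=m/g=K^3g$.
>
> **Step 1:** Run Color$_{j-1}$ in parallel on all the groups given by Lemma 5.
>
> **Step 2:** Let $Y^*$ consist of the chemicals that were set aside in some group. Split it evenly into $K^2$ parts and apply Lemma 3 to each.
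>
> **Step 3** (in the same round): For $d=1,2,4,\dots$, let $Y_d$ consist of the other chemicals whose largest color in Step 1 lies in $[d,2d)$. Take as blocks the nonempty intersections of $Y_d$ with the color classes of the groups. Apply Lemmas 4 and 6, set aside $Y_0$, and color the rest of $Y_d$ greedily.
>
> **Step 4:** Interleave the colorings of $Y^*$ and the sets $Y_d$.

*Figure 1: Procedure Color$_j$*

**Lemma 7.** *If $m_j\le3n$, Procedure Color$_j$ takes $j$ rounds and $\ell^{O(j)}Km_j$ pipettings. It sets aside at most $\sqrt{Km_j}$ chemicals, and none if $j=1$. It colors the others with sum at most $\ell^5m_j$.*

**Proof:** The case $j=1$ is Lemma 3. Let $j\ge2$, and note that $\sqrt{Km}=K^2g$.

**Step 1:** There are at most $12\ell Q$ groups. Their colorings have total sum at most $12\ell^6m$.

**Step 2:** If $j=2$, then $Y^*$ is empty. Otherwise $g\ge K^9$ and
$$|Y^*|\le12\ell Q\sqrt{Kg}=12\ell K^2(Kg)^{3/2}.$$
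Each part has size $O(\ell(Kg)^{3/2})$, so the step costs $O(\ell^7K^4g^2)=O(\ell^7Km)$. Interleaving the parts colors $Y^*$ with sum $O(\ell^2K^{11/2}g^{3/2})$. This is at most $m$, because $g\ge K^9$.

**Step 3:** There are at most $\ell$ nonempty sets $Y_d$. Each has size at most $12\ell^6m/d$ and gives $c\le24\ell Qd$ blocks. Preparing all the blocks costs at most $6\ell m$. The blocks of $Y_d$ cover each of its chemicals $6\ell$ times, so at most $E=36\ell^2|Y_d|$ pairs of them react. They refine the groups, so they are $(\ell,Q)$-separating.

Put $b=K^2g/\ell^2$. If $E<b$, simply set aside all of $Y_d$. Otherwise use Lemma 4 with $k=\lceil E/b\rceil$. We have $k^2\le E$ because $4E\le144\ell^2m\le b^2$. Since $cE=O(\ell^9Qm)$, the cost is
$$O(\ell cE/b+\ell b^2)=O(\ell^{12}Km).$$

We obtain at most $400b$ bad blocks and at most $h=200E$ listed pairs, where $h/Q=O(\ell^2g)\le b/8$. As $401b\le Q$, Lemma 6 applies. It sets aside at most $801b$ chemicals, and the rest of $Y_d$ is colored with sum $O(\ell^2m)$.

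**Step 4:** In all, at most $801\ell b\le K^2g$ chemicals are set aside. The final sum is $O(\ell^4m)\le\ell^5m$. The cost satisfies $T_j\le12\ell Q\,T_{j-1}+O(\ell^{13}Km)$, which gives the stated bound. ∎

**Proof of the upper bound in Theorem 1:** For $r=1$, test all pairs.

For $r=2$, let $K=\lceil n^{1/4}\rceil$ and apply Lemma 3 to $K$ sets of size at most $K^3$. This costs $O(\ell^5K^5)$ and, after interleaving, gives sum $O(\ell K^5)$. Finish with Lemma 1.

For $r\ge3$, suppose first that $n^{1/e_r}\ge\ell^8$, and let $K=\lceil n^{1/e_r}\rceil$. Then $e_r\le\log n$, so $n\le K^{e_r}=m_{r-1}\le3n$. Run Color$_{r-1}$, give distinct colors to the chemicals set aside, and interleave. The sum is $O(Kn)$, and Lemma 1 finishes in round $r$.

If $n^{1/e_r}<\ell^8$, use the largest $r'<r$ with $n^{1/e_{r'}}\ge\ell^8$. Since $e_{r'+1}\le4e_{r'}$, we have $n^{1/e_{r'}}<\ell^{32}$, and the bound follows. ∎

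## 4. Lower Bound and a Nearly Linear Algorithm

### 4.1. Lower Bound

Fix a deterministic algorithm that learns every perfect matching with at most $N$ pipettings. We may assume $N\le n^2$.

An adversary maintains a set $U$ of $m$ *live* chemicals, a perfect matching $M$ of the others, and a graph $F$ on $U$ with all degrees less than an integer $s$. A pair in $U$ is *allowed* if it is not in $F$. Any $s+1$ live chemicals include an allowed pair. The invariant is that $M$, together with any perfect matching of $U$ by allowed pairs, agrees with all answers so far. At the start every chemical is live and $s=1$.

Suppose $m\ge8s$ and the algorithm has prepared the pools for its next round. The adversary picks a matching $M'$ of at most $m/8$ allowed pairs, and a set $U'\subseteq U$ of even size at most $m/2$ that $M'$ leaves uncovered. Call a pool *missed* if it contains no pair of $M'$.

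At least $m/4\ge2s$ chemicals of $U$ lie in neither $M'$ nor $U'$. By Dirac's theorem they have a perfect matching of allowed pairs. The adversary adds this matching and $M'$ to $M$, and answers positive exactly for the pools that contain a pair of the new $M$.

The new live set is $U'$. The new graph $F'$ consists of the pairs in $U'$ that are in $F$ or lie in a missed pool. The invariant is preserved, since a pool that contains a pair still allowed also contains a pair of $M'$.

We give two ways to choose $M'$ and $U'$. In both, $\kappa\ge1$ is an integer with $N\le\kappa m$, and $U'$ can afterwards be shrunk to a suitable even size. The first keeps many chemicals alive and lets $s$ grow.

**Lemma 8 (Delay).** *There is a matching $M'$ of at most $m/8$ allowed pairs, and an uncovered set $U'$ of size at least $m/2$, for which $F'$ has maximum degree $O(\kappa^3s^2)$.*

**Proof:** Repeat the following $\lfloor m/8\rfloor$ times. Pick one of the pipettings uniformly at random. If its pool contains an allowed pair of uncovered chemicals, add one such pair to $M'$.

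Suppose that at some step a pool $P$ has at least $js$ uncovered live chemicals. For each pool used in making $P$, retain just one of its uses on the way to $P$. This gives a tree rooted at $P$ in which each node has at most two children.

Call a node *big* if more than $s$ uncovered live chemicals lie below it. If there are $b\ge1$ big nodes, they have at most $b+1$ children that are not big. In all cases, then, $js\le(b+1)s$. Picking any big node puts a pair of $M'$ inside $P$, and this has probability at least $(j-1)/N$.

Let $X_P$ be the final number of uncovered live chemicals in $P$ if $P$ is missed, and zero otherwise. Then $\Pr[X_P\ge js]\le e^{-(j-1)/(16\kappa)}$, so
$$\mathbb EX_P^2\le s^2\sum_{j\ge0}(2j+1)\Pr[X_P\ge js]=O(\kappa^2s^2).$$
Fix an outcome in which the sum of $X_P^2$ over all pipettings is $O(\kappa^3s^2m)$. This sum bounds the total degree contributed by missed pools. At least $3m/4$ live chemicals are uncovered. By Markov's inequality, all but $m/4$ of them have degree $O(\kappa^3s^2)$. ∎

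The second choice keeps few chemicals alive but leaves all their pairs allowed. It requires $s$ to be large, so it is unavailable in the first round. This is why $e_2$ does not follow the formula for larger $r$.

We need two tools. The first is a theorem of Aharoni and Haxell [2]. Let $G_1,\dots,G_p$ be graphs such that the union of any $i\ge1$ of them has a matching with more than $2(i-1)$ edges. Then one can choose pairwise disjoint edges, one from each graph.

The second is a Chernoff bound. If $X_i\in[0,\beta]$ has conditional mean $\mu_i$ given the past, then
$$\Pr\Big[\sum X_i>2\sum\mu_i+\beta y\Big]\le e^{-y}.\tag{1}$$
This holds because $\exp(\sum_{i\le k}(X_i-2\mu_i)/\beta)$ is a supermartingale.

**Lemma 9 (Hide).** *Suppose $s\ge\kappa\ell^2$. There is a matching $M'$ of at most $m/8$ allowed pairs, and an uncovered set $U'$ of size at least $m/(2048\kappa s\ell)-1$, for which $F'$ is empty.*

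**Proof:** Put $t=4s$, $\delta=1/\ell$ and $\varepsilon=\delta/(64\kappa t)$.

**Step 1: Popular pairs.** While some allowed pair of uncovered chemicals lies in at least $32\kappa$ missed pools, add it to $M'$. This adds at most $m/32$ pairs. From now on consider only the pipetted pools still missed and the live chemicals still uncovered. Every allowed pair lies in fewer than $32\kappa$ of these pools.

**Step 2: Cores.** Go through the pools and give each a *core*. The core consists of $t$ of its chemicals that are not yet full, or all such chemicals if there are fewer. A chemical becomes *full* when it lies in $8\kappa t$ cores. At most $m/8$ chemicals become full.

A pool is *large* if its core has size $t$, and *small* otherwise. The core of a small pool contains every chemical of that pool that never becomes full.

For a small pool $P$, fix a maximal matching $R_P$ of allowed pairs in its core. The core contains at most $2t|R_P|$ allowed pairs. For an allowed pair $uv$, let
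$$\omega(u,v)=\sum_P1/|R_P|,$$
summed over the small pools whose core contains $u$ and $v$. Let $\omega(u)=\sum_v\omega(u,v)$, so that $\sum_u\omega(u)\le4tN$. Call $u$ *eligible* if it never becomes full and $\omega(u)\le32\kappa t$. At least $m-m/16-m/8-m/8\ge m/2$ chemicals are eligible.

A large pool $P$ is an *exit* for an eligible $u$ if it was made directly from $\{u\}$ or from a small pool containing $u$. A pool is an exit for at most $2t$ chemicals. For each exit $P$ of $u$, greedily fix a matching $R_{P,u}$ of $s$ allowed pairs in its core, avoiding $u$ and the $F$-neighbors of $u$.

**Step 3: Choosing $U'$.** Go through the eligible chemicals and sample each with probability $\varepsilon$. Admit a sampled $u$ to $U'$ if no earlier member is an $F$-neighbor of $u$ and $\sum_v\omega(u,v)\le\delta$, summed over the earlier members $v$.

By Markov's inequality, a sampled chemical is rejected with probability at most $\varepsilon s+32\varepsilon\kappa t/\delta\le3/4$. Hence $\mathbb E|U'|\ge\varepsilon m/8$.

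The set $U'$ creates *demands*, each with a matching of *options*:

- Each $u\in U'$ and each exit $P$ for $u$ create a demand with options $R_{P,u}$.
- Each pair of members of $U'$ and each small pool $P$ containing both create a demand with options $R_P$.

Every demand has at least $\ell$ options. For the second kind this follows from the admission rule.

It suffices to add to $M'$ one option of every demand, with the chosen options disjoint from each other and from $U'$. A small pool with two members of $U'$ then contains a pair of $M'$. So does a large pool $P$ containing some $u\in U'$, because the first large pool on a chain of pipettings from $\{u\}$ to $P$ is an exit for $u$.

**Step 4: Loads.** Let each demand spread weight 1 evenly over its options. The *load* of a chemical $x$ is the total weight of the options that contain it.

Let $\alpha_x(u)$ be the load that the exits of $u$ would put on $x$. Step 1 gives $\alpha_x(u)\le32\kappa/s\le\delta$. Since $x$ lies in at most $8\kappa t$ cores,
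$$\sum_u\alpha_x(u)\le8\kappa t\cdot2t/s=64\kappa t.$$
Define $\omega_x(u,v)$ and $\omega_x(u)$ as before, but using only pools $P$ for which $R_P$ covers $x$. Then $\omega_x(u)\le32\kappa t$ for eligible $u$, and $\sum_u\omega_x(u)\le32\kappa t^2$.

Admitting $u$ raises the load of $x$ by $\alpha_x(u)+\sum_v\omega_x(u,v)\le2\delta$, where $v$ ranges over the earlier members. The conditional means of these increments add up to at most $\delta+L_x$, where
$$L_x=\sum_{v\text{ sampled}}\varepsilon\,\omega_x(v).$$
The terms of $L_x$ are independent and at most $\delta/2$, and $\mathbb EL_x\le32\varepsilon^2\kappa t^2\le\delta$.

Apply (1) with $y=5\ln n$, first to $L_x$ and then to the load. Except with probability $2n^{-5}$, the load of $x$ is at most $6\delta+3\delta y\le1/16$. By (1) again, a given core has more than $\ell/2$ sampled chemicals with probability at most $n^{-5}$.

All these failures together have probability at most $n^{-2}$. We can therefore fix an outcome that avoids them and has $|U'|\ge\varepsilon m/8-1$.

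**Step 5: Meeting the demands.** Delete the options that meet $U'$. Each demand keeps weight at least $1/2$. Take any $i$ demands and a maximal matching, of size $\nu$, among their remaining options. Its $2\nu$ vertices meet all these options, so $i/2\le2\nu/16$ and $\nu\ge4i$.

The Aharoni–Haxell theorem now supplies disjoint options for all the demands. The total load is at most $m/16$, so there are at most $m/32$ demands. Thus $|M'|\le m/16$. ∎

For the last round we adapt to perfect matchings the weighting argument behind the one-round lower bound of [3].

**Lemma 10 (Last round).** *If $F$ is empty, $m\ge4$ and $N\le m(m-1)/6000$, the algorithm cannot finish in one more round.*

**Proof:** Give a set of size $t\ge2$ the weight $f(t)=1/(t(t-1))$. We first show, by induction on the number of sets, that for any family of total weight at most $1/100$ some matching has a pair inside every member.

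Let $T$ be a smallest member, of size $t\ge11$, and pick a random pair in $T$. Remove the members that contain this pair, and delete its two elements from the other members. For another member $T'$ of size $t'$ with $|T\cap T'|=k$, the expected change in weight is
$$f(t')f(t)\Big(\frac{4k(t-k)}{t'-2}-k(k-1)\Big)\le f(t')f(t)(6k-k^2)\le9f(t')f(t).$$
Removing $T$ saves $f(t)$, so for some pair the total weight decreases. Induction applies.

Now choose a random set $W$ of four live chemicals. A pool with $t$ live chemicals contains at least two members of $W$ with probability at most $6t(t-1)/(m(m-1))$. So for some $W$, the live parts of such pools have total weight at most $1/1000$.

Each of these live parts has more than 30 elements, so deleting $W$ at most doubles its weight. Hence some matching on $U\setminus W$ has a pair in each of them. Extend it to a perfect matching of $U\setminus W$. The three perfect matchings of $W$ now give the same answers. ∎

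**Proof of the lower bound in Theorem 1:** Lemma 10 settles $r=1$. Let $r\ge2$ and $K=\max(\ell,\lceil N/n\rceil)$. The counting bound $N\ge\log((n/2)!)$ of [5] shows that $K=O(N/n)$. Suppose, for a sufficiently large constant $C$, that
$$(CK)^{e_r}\ell^2\le n.\tag{2}$$

Put $j=1$ if $r=2$, and $j=r-2$ otherwise. The adversary uses Lemma 8 in the first $j$ rounds. After $i$ of them at least $n/4^i$ chemicals are live, so we may take $\kappa_i=4^iK$. The degree bounds are $s_0=1$ and $s_{i+1}=C_1\kappa_i^3s_i^2$, for an integer constant $C_1\ge4$. Since $\sum_{i<j}i\,2^{j-1-i}\le2^j-1$,
$$\kappa_j\ell^2\le s_j\le(C_2K)^{3(2^j-1)}.$$

In round $j+1$ the adversary uses Lemma 9. This leaves $F$ empty on an even number of live chemicals that is at least $w-2$, where
$$w=\frac n{(C_3K)^{3\cdot2^j-2}\,\ell}.$$
The constants $C_2$ and $C_3$ do not depend on $C$ or $r$. Inequality (2) also ensures that $m\ge8s$ in all these rounds.

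If $r=2$, the exponent $3\cdot2^j-2$ equals $e_2$. At least four chemicals are then still live after the last round, and the matching is not determined.

If $r\ge3$, twice that exponent equals $e_r-1$, so (2) gives $w^2\ge CKn\ge CN$. By Lemma 10, round $r$ does not suffice.

Therefore (2) is false, and $N=\Omega(n(n/\ell^2)^{1/e_r})$. As $e_r\ge4$, the stated bound follows. ∎

With $N\le n\log^Cn$ for fixed $C$, Theorem 1 forces $e_r\ge(\log n)^{1-o(1)}$. This proves the lower bound in Theorem 2.

### 4.2. Nearly Linear Algorithm

Procedure Color loses a factor of about $\ell$ per level, since it budgets for each partition as if that partition held all the matches inside its groups. But by Lemma 5 we can arrange that a match lies inside at most 14 groups. The partitions can therefore share one budget. To exploit this we pass to a graph with fewer vertices and larger degrees.

**Merging.** Given $c$ matchless classes, divide them into b$=\lceil c/\ell\rceil$ bunches of at most $\ell$ classes. Test each chemical with each earlier class of its bunch. In each bunch, the chemicals that react form a matchless set, and so do the others. Thus one round and $O(\ell n)$ pipettings leave at most $2\lceil c/\ell\rceil$ classes.

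**Parameters.** Let $\rho=\ell/112$ and
$$\Delta_j=\rho^j,\qquad a_j=\lceil x^{2^j}/\ell^3\rceil,\qquad n_j=a_j\Delta_j,\qquad E_j=n_j\Delta_j.$$
Choose an integer $J$ and a real $x\in[\ell^{20},\ell^{50}]$ with $x^{2^J}\rho^{2J}/\ell^3=4n$. This is possible because the ranges for consecutive $J$ overlap. Then
$$J\le\log\log n,\qquad 4n\le E_J\le8n,\qquad a_j=\Theta(\ell^3a_{j-1}^2),\qquad a_j\ge\Delta_j^{17}.$$

Let $G$ be a graph whose vertices are disjoint matchless pools and whose edges are the reacting pairs. A union of vertices tests positive exactly when it spans an edge. The proof of Lemma 6 did not use the disjointness of matches, so it applies to $G$.

**Lemma 11.** *For $j\le J$ and any set $X$ of at most $n_j$ vertices, there is a procedure with $3j+1$ rounds and $2^{O(j)}\ell^{O(1)}E_j$ pipettings that behaves as follows. It may report failure only if $G[X]$ has more than $E_j$ edges. If it does not fail, it returns a set $U\subseteq X$ containing every vertex of degree at most $\Delta_j$ in $G[X]$, together with $G[U]$.*

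**Proof:** For $j=0$, test all pairs. For $j\ge1$, write $\Delta=\Delta_j$, $\Delta'=\Delta_{j-1}$, $Q=\lceil n_j/n_{j-1}\rceil$ and $z=Q\Delta'$. Then $z^2=\Theta(\ell^3E_j)$, $Q\ge a_{j-1}\ge36\ell^2$ and $n_j\le Q^3$.

**Step 1:** Take groups of size at most $n_{j-1}$ with both properties of Lemma 5, and recurse on them in parallel. Fail if more than $\ell Q/8$ groups fail. If $G[X]$ has at most $E_j$ edges this cannot happen, since $14E_j/E_{j-1}\le\ell Q/8$.

Let $Y_1$ be the set of vertices in at least $\ell$ failed groups. Then $|Y_1|\le\ell Q/8$.

**Step 2:** In each returned graph, properly color the vertices of degree at most $\Delta'$ with $2\Delta'$ colors. We choose the colorings so that all the classes together are $(2\ell,z)$-separating.

To see that this is possible, color the vertices one at a time, each uniformly among its at least $\Delta'$ available colors. Fix a set $Z$ of at most $z$ labels (group, color). Call a group *heavy* if more than $\Delta'/128$ of its labels are in $Z$. There are at most $\min(|Z|,128Q)\le\ell Q/8$ heavy groups, so at most $|Z|$ vertices lie in $\ell$ or more of them.

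In any other group, each choice falls in $Z$ with conditional probability at most $1/128$. The probability that $|Z|+1$ given vertices each make $\ell$ such choices is at most $(2^{6\ell}128^{-\ell})^{|Z|+1}=2^{-\ell(|Z|+1)}$. There are at most $n^2$ labels and $n$ vertices, so a union bound proves existence.

Let $Y$ be the set of vertices in at least $4\ell$ classes. A vertex of degree at most $\Delta$ has degree above $\Delta'$ in at most $14\rho\le\ell$ of its groups. So every such vertex belongs to $Y\cup Y_1$.

**Step 3 (two rounds):** Test all pairs of the at most $24\ell z$ classes. Fail if more than $h=36\ell^2E_j$ pairs react, which requires more than $E_j$ edges. Otherwise $2h/z\le z$, and Lemma 6 applies with $b=0$. It gives a set $Y_0$ of size at most $4z$ and at most $8h$ candidate edges.

Test the candidates, thereby learning $G[Y\setminus Y_0]$. Let $U_0$ consist of the vertices of degree at most $\Delta$ in that graph. Put $Y_2=(Y_0\cup Y_1)\setminus U_0$, so that $|Y_2|=O(\ell z)$.

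**Step 4 (one round):** Test all pairs in $Y_2$. Properly color $U_0$ with $\Delta+1$ colors, and on each class prepare a Kautz–Singleton family [12]. This is a family of $O(\Delta^2\ell^2)$ subsets, with each element in $O(\Delta\ell)$ of them, such that for any element and any set of at most $\Delta$ others, some subset contains the element and avoids the others.

Test each $v\in Y_2$ with each of these subsets. Keep $v$ if at most $\Delta$ vertices of $U_0$ share no negative test with it in this step. A kept vertex has at most $\Delta$ neighbors in $U_0$. Conversely, any vertex with at most $\Delta$ neighbors there is kept, and those neighbors are identified exactly. Return $U_0$ together with the kept vertices.

Since $z^2=O(\ell^3E_j)$ and $\Delta^3\le\sqrt{E_j}$, Steps 2–4 cost $\ell^{O(1)}E_j$. There are at most $12\ell Q$ recursive calls, and $12\ell QE_{j-1}=O(E_j)$. So the cost $T_j$ satisfies
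$$T_j/E_j\le O(T_{j-1}/E_{j-1})+\ell^{O(1)},$$
as required. ∎

**Proof of the upper bound in Theorem 2:** Starting from singletons, merge for $O(J)$ rounds until at most $n/\Delta_J$ classes remain. Cut them into at most $2n/\Delta_J\le n_J$ pools of size at most $\Delta_J$. The graph $G$ on these pools has maximum degree at most $\Delta_J$ and at most $n/2\le E_J$ edges. Lemma 11 therefore learns all of it.

Coloring $G$ partitions the chemicals into $\Delta_J+1$ matchless classes. Merge for $O(J)$ more rounds until at most $\ell$ classes remain, and apply Lemma 1. Since $J\le\log\log n$, the total is $O(\log\log n)$ rounds and $n\log^{O(1)}n$ pipettings. ∎

## 5. Discussion

We have determined, up to polylogarithmic factors, the pipetting cost of deterministic gap closing in any fixed number of rounds. For $r\ge2$ the obstacle lies in preparing the tubes. Indeed, Lemma 4 on singletons with $E=n$ and $k=\lfloor\sqrt n\rfloor$ gives a coloring of sum $O(n)$. With Lemma 1, two deterministic rounds then suffice with $O(n\log n)$ tests. Yet every deterministic two-round algorithm needs $n^{5/4-o(1)}$ pipettings.

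Our bounds are asymptotic, and the logarithmic factors are too large for laboratory use. Several questions remain.

- Can $O(n\log n)$ pipettings be achieved deterministically in $O(\log\log n)$ rounds?
- Can the designs, and in particular the offsets in Lemma 2, be made explicit with only a polylogarithmic loss?
- How do the exponents change if a pool can be sampled only a bounded number of times, or if some tests give wrong answers?
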